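\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tube}{\mathcal{P}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of Reachable Set Overapproximation for\\ Probabilistic Neural Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive safety filter certifies an action by enclosing everything that can happen after it. For probabilistic ensemble models, \citet{upsi} prove that the ellipsoidal tube of their filter UPSi contains the robust reachable sets of the environment. Their argument passes through seven lemmas involving Hessians, eigendecompositions, support functions, and Minkowski sums. We prove the same theorem, for the same tube and constants, by one induction along a single trajectory: the deviation $\delta$ from the tube center and the shape matrix $P$ satisfy $\delta\delta^\top\preceq P$. The calculus of ellipsoids is replaced by one matrix identity. The proof imports no result on ellipsoids, uses only first derivatives, and covers singular closed-loop and noise matrices at no extra cost.
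\end{abstract}

\section{Introduction}

Safe exploration in reinforcement learning requires reliable statements about future states. Predictive safety filters (PSFs) \citep{wabersich} obtain them from a dynamics model and correct an action if its predicted consequences may violate a constraint. The Uncertainty-Aware Predictive Safety Filter (UPSi) of \citet{upsi} does so with a probabilistic ensemble (PE) of neural networks \citep{lakshminarayanan}. The main result of that paper, its Theorem~1, states that a recursively computed sequence of ellipsoids contains all states the environment can reach.

The original proof reasons about sets. It maps an ellipsoid forward, computes its radii, encloses the noise and the linearization error in two more ellipsoids, and bounds the Minkowski sum of the three. We instead follow one trajectory and compare the outer product of its deviation with the shape matrix. In particular,
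\begin{itemize}
\item we prove the theorem from the single invariant $\delta\delta^\top\preceq P$, which yields the linear propagation, both radius bounds, and both descriptions of the tube;
\item we avoid second derivatives and the inversion of possibly singular matrices; and
\item we state the conditions on the model that the original proof uses implicitly, and show by examples that they cannot be omitted.
\end{itemize}

\section{Background}

We write $\|\cdot\|$ for the Euclidean norm and $X\preceq Y$ if $Y-X$ is positive semidefinite. This order is preserved by $X\mapsto TXT^\top$ for every matrix $T$, and by $\lmax$. Every vector $b$ satisfies $\lmax(bb^\top)=\|b\|^2$.

\subsection{Dynamics Modeling}

The environment has states in $\Ss\subseteq\R^{n_\Ss}$ and actions in $\As\subseteq\R^{n_\As}$. For some $\epsilon\ge0$, it evolves as
\begin{equation}\label{eq:env}
s_{t+1}=\mu(s_t,a_t)+L(s_t,a_t)w_t,\qquad \|w_t\|^2\le\epsilon,
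\end{equation}
where the noise has mean zero and $\Sigma=LL^\top$ is diagonal. Member $e\in\{1,\dots,E\}$ of the PE predicts a Gaussian with differentiable mean $\mu_{\theta_e}(s,a)$ and diagonal covariance $\Sigma_{\theta_e}(s,a)\succ0$. The fused covariance, the fused mean, and the plain average are
\[
\bar\Sigma=\Big(\frac1E\sum_e\Sigma_{\theta_e}^{-1}\Big)^{-1},\qquad
\bar\mu=\bar\Sigma\,\frac1E\sum_e\Sigma_{\theta_e}^{-1}\mu_{\theta_e},\qquad
m=\frac1E\sum_e\mu_{\theta_e}.
\]
The disagreement $\hat\Sigma=\frac1E\sum_e(\mu_{\theta_e}-\bar\mu)(\mu_{\theta_e}-\bar\mu)^\top$ and a threshold $\xi$ determine the \emph{certain set}
\[
\C=\{x\in\Ss\times\As\mid g(x)\ge\xi\},\qquad g=n_\Ss^{-1}\tr\big(\bar\Sigma(\bar\Sigma+\hat\Sigma)^{-1}\big).
\]

\subsection{Predictive Safety Filtering}

We fix the episode, the time $t$, and the state $s_t$, and abbreviate the subscript $n|t$ to $n$. A plan of horizon $N$ consists of nominal pairs $x_n=(z_n,u_n)$ and feedback gains $K_n$ for $n<N$, and a final nominal state $z_N$. In state $s$ at step $n$, it applies the action $v_n(s)=u_n+K_n(s-z_n)$. Open-loop plans have $K_n=0$. Nominal and visited pairs are understood to lie in $\Ss\times\As$, where the dynamics are defined.

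\begin{definition}[Robust reachable set]
The set $\reach_n$ consists of all states $s_{t+n}$ produced by \eqref{eq:env} from $s_t$ under $v_0,\dots,v_{n-1}$, as the noise ranges over all sequences satisfying the bound in \eqref{eq:env}.
\end{definition}

\section{Related Work}

Ellipsoidal state bounding goes back to \citet{schweppe}. The weighted outer bound for a sum of ellipsoids is treated by \citet{kurzhanski}, and \citet{hashemi} derive it from support functions and a scalar sum of squares. For nonlinear systems, \citet{scholte} linearize the dynamics and treat the remainder as additional bounded noise. \citet{koller} use this approach for safe exploration with Gaussian processes and affine feedback. Their construction is the closest predecessor of the UPSi tube. The only proof we know for the UPSi tube itself is that of \citet{upsi}, and we keep its split of the deviation into a linear term, a noise term, and a remainder.

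Our tools are also classical. Writing membership in an ellipsoid as $\delta\delta^\top\preceq P$ is an instance of the Schur complement \citep{boyd}, and induction on inequalities of this form is a familiar device in recursive filtering. Our bound for sums is the matrix form of Young's inequality. Its counterpart for second moments underlies covariance intersection \citep{julier} and covariance addition \citep[see][]{bochardt}. The contribution here is to show that these two facts replace all of the set-valued reasoning in the UPSi theorem.

\section{Problem Setting}

For nonzero $X,Y\succeq0$, let
\[
X\boxplus Y=(1+\beta^{-1})X+(1+\beta)Y\qquad\text{with }\beta=\sqrt{\tr X/\tr Y},
\]
and let $X\boxplus Y=X+Y$ if $X=0$ or $Y=0$. In this notation, the recursion of \citet[Section~5.2]{upsi} starts from $z_0=s_t$ and $P_0=0$ and reads
\begin{equation}\label{eq:rec}
z_{n+1}=\bar\mu(x_n),\qquad
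P_{n+1}=\big(F_nP_nF_n^\top\boxplus\epsilon\bar\Sigma(x_n)\big)\boxplus(e_n^{\max})^2I.
\end{equation}
Here, $F_n=\nabla_sm(x_n)+\nabla_am(x_n)K_n$ is the closed-loop matrix, and
\begin{equation}\label{eq:emax}
e_n^{\max}=\frac{\ell_{\nabla\mu}}2(p_n+k_n)^2+\ell_L\sqrt\epsilon\,\sqrt{p_n^2+k_n^2}
\end{equation}
with $p_n=\lmax(P_n)^{1/2}$, $k_n=\lmax(K_nP_nK_n^\top)^{1/2}$, and the constants of Assumption~\ref{as:reg} below. The tube is
\[
\tube_n=\{s\in\R^{n_\Ss}\mid(s-z_n)^\top P_n^{-1}(s-z_n)\le1\},
\]
with $\tube_n=\{z_n\}$ if $P_n=0$. No other singular case occurs: if $\epsilon>0$, then $P_{n+1}\succeq\epsilon\bar\Sigma(x_n)\succ0$, and if $\epsilon=0$, then every $P_n$ vanishes.

The task is to show $\reach_n\subseteq\tube_n$. As $\reach_n\subseteq\Ss$, this inclusion is unaffected by intersecting the tube with $\Ss$.

\section{Overapproximation via Outer Products}

Section~\ref{sec:reach} states the theorem and explains the proof, and Section~\ref{sec:cert} discusses the role of the certain set. The following three assumptions are implied by Assumptions~2, 3, and~5 of \citet{upsi}, respectively.

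\begin{assumption}[Consistent estimator]\label{as:cons}
On $\C$, we have $\Sigma_{\theta_e}\succeq\Sigma$ for every $e$.
\end{assumption}

\begin{assumption}[Unbiased estimator]\label{as:bias}
On $\C$, we have $m=\mu$ and $\bar\mu=\mu$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The function $\mu$ is differentiable, $g$ is continuous, and all $x,x'\in\Ss\times\As$ satisfy
\[
\|\nabla\mu(x)-\nabla\mu(x')\|_F\le\ell_{\nabla\mu}\|x-x'\|,\qquad
\|L(x)-L(x')\|_F\le\ell_L\|x-x'\|.
\]
\end{assumption}

\citet{upsi} express unbiasedness as equality of the expected model state and the expected environment state. Their model state is that of a member $e$, so the condition reads $\mu_{\theta_e}=\mu$ on $\C$ and gives both equalities in Assumption~\ref{as:bias}. If the expectation also averages over members, as in \citet{rollouts}, it gives $m=\mu$. In that case, $\bar\mu=\mu$ is an additional identity, which the proof of their Lemma~8 uses as well. Section~\ref{sec:examples} shows that the theorem fails without either equality.

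\subsection{Reachable Sets}\label{sec:reach}

Assumptions~\ref{as:cons} and~\ref{as:bias} say nothing outside $\C$. Accordingly, \citet{upsi} construct the tube within $\C$. They spell out this standing condition of their theorem at the start of their Section~5.3:
\begin{equation}\label{eq:cert}
(s,v_n(s))\in\C\qquad\text{for all }s\in\tube_n\text{ and }n<N.
\end{equation}

Our proof rests on the relation $bb^\top\preceq X$ between a vector and a matrix. It passes through any linear map $T$ as $(Tb)(Tb)^\top\preceq TXT^\top$. Taking $T=F_n$ propagates the deviation, and taking $T=I$ and $T=K_n$ gives the radii $p_n$ and $k_n$ in \eqref{eq:emax}. By completing a square, the relation also passes through sums, with $+$ on the vectors and $\boxplus$ on the matrices. The next deviation is a sum of three vectors, and these are bounded in turn by the three matrices in \eqref{eq:rec}.

\begin{theorem}[Overapproximation of robust reachable sets; \citealp{upsi}]\label{thm:main}
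Let Assumptions~\ref{as:cons}--\ref{as:reg} hold, and let the tube be computed by \eqref{eq:rec} within the certain set, in the sense of \eqref{eq:cert}. Then, for $n=0,\dots,N$,
\[
\reach_n\subseteq\tube_n=z_n+M_n^\top\Q,
\]
where $P_n=M_n^\top M_n$ is the Cholesky decomposition and $\Q$ is the closed unit ball of $\R^{n_\Ss}$.
\end{theorem}
\begin{proof}
The complete proof is given in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Certain Set}\label{sec:cert}

On a convex domain, condition \eqref{eq:cert} can be traded for a condition on the nominal pairs alone. If each member is unbiased and $\xi<1$, no condition on the plan is needed.

\begin{corollary}[Alternative certainty conditions]\label{cor:cert}
Let $\Ss\times\As$ be convex. Theorem~\ref{thm:main} remains true if \eqref{eq:cert} is replaced by any one of the following:
\begin{enumerate}
\item[(i)] $x_n\in\C$ and $\nabla m(x_n)=\nabla\mu(x_n)$ for all $n<N$;
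\item[(ii)] $g(x_n)>\xi$ for all $n<N$;
\item[(iii)] $\xi<1$, $\C\neq\emptyset$, and $\mu_{\theta_e}=\mu$ on $\C$ for every $e$.
\end{enumerate}
\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

Case (i) is the setting of the original proof, which identifies the model Jacobian with the true one.

\section{Evaluation}

We compare the proof with earlier arguments in Section~\ref{sec:compare} and test its hypotheses in Section~\ref{sec:examples}.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

Table~\ref{tab:compare} lists the steps of the original proof and what takes their place. The saving comes from never having to compare two sets or maximize over one. In addition, the original Lemmas~6 and~8 invert $\Sigma$ and $F_nP_nF_n^\top$, which the assumptions allow to be singular and nonzero. Our proof inverts neither. The argument of \citet{koller} concerns a different tube and quotes three facts about ellipsoids: their affine images, the outer bound for their sums, and their radius under a linear map. Our proof quotes none of them.

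\begin{table}[ht]
\centering
\small
\caption{The lemmas behind Theorem~1 of \citet{upsi} and their replacements.}\label{tab:compare}
\begin{tabular}{|l|p{0.43\linewidth}|p{0.33\linewidth}|}\hline
Lemmas & Original argument & This paper\\\hline
2--4 & Block Hessians; radii from an eigendecomposition and a square root of $P$ & One integral; $\lmax$ applied to the invariant\\\hline
5 & Support functions and a cited outer bound & Identity \eqref{eq:square}\\\hline
6 & Nested ellipsoids for $\Sigma$ and $\bar\Sigma$ & $ww^\top\preceq\epsilon I$\\\hline
7 & Two set inclusions & The substitution $\delta=M^\top q$\\\hline
8 & Minkowski sum of three sets & Sum of three vectors\\\hline
\end{tabular}
\end{table}

\subsection{Necessity of the Model Conditions}\label{sec:examples}

Let $\Ss=\As=\R$, $\mu(s,a)=s$, $L=1$, $\epsilon=1$, and $\ell_{\nabla\mu}=\ell_L=0$. With $s_t=0$ and $u_n=K_n=0$, we have $\reach_n=[-n,n]$ and $e_n^{\max}=0$. Each of the following two-member ensembles satisfies every hypothesis of Theorem~\ref{thm:main} except the one named.

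\emph{Without \eqref{eq:cert}.} Take means $(s,-s)$, variances $(1,1)$, and $\xi=1$. Then $m=\bar\mu=0$, $g=1/(1+s^2)$, and $\C=\{0\}\times\R$. Both members are exact on $\C$, and all nominal pairs lie in $\C$. Yet $z_2=0$ and $P_2=1$, so $2\in\reach_2\setminus\tube_2$.

\emph{Without $m=\mu$.} Take means $(2s,-2s)$, variances $(1,3)$, and $\xi=1/6$. Then $\bar\mu=s$, $m=0$, $z_n=0$, and $P_n=3/2$ for $n\ge1$. On the tube, $g=3/(3+10s^2)\ge1/6$. Again, $2\in\reach_2\setminus\tube_2$.

\emph{Without $\bar\mu=\mu$.} Take means $(s+1,s-1)$, variances $(1,3)$, and $\xi=1/2$. Then $m=s$, $\bar\mu=s+1/2$, and $g=6/11$ everywhere. Since $z_1=1/2$ and $P_1=3/2$, we have $-1\in\reach_1\setminus\tube_1$.

\section{Conclusion}

The UPSi recursion bounds the outer product of the deviation along every trajectory, and the overapproximation theorem follows from this fact by a short induction. The argument does not depend on the value of the weight $\beta>0$ in $\boxplus$, so it applies to other choices as well. Like the original, it requires exact unbiasedness on the certain set and known Lipschitz constants. Verifying such conditions for a trained ensemble is a separate problem that we do not address.

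\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}[Outer product of a sum]\label{lem:sum}
If $bb^\top\preceq X$ and $cc^\top\preceq Y$, then $(b+c)(b+c)^\top\preceq X\boxplus Y$.
\end{lemma}
\begin{proof}
If $X=0$ or $Y=0$, the corresponding vector vanishes and the claim is immediate. Otherwise, $\beta>0$ and
\begin{equation}\label{eq:square}
(b+c)(b+c)^\top+\beta^{-1}(b-\beta c)(b-\beta c)^\top=(1+\beta^{-1})\,bb^\top+(1+\beta)\,cc^\top\preceq X\boxplus Y.
\end{equation}
The second term on the left is positive semidefinite and can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Membership.} If $P_n\succ0$, substituting $\delta=M_n^\top q$ gives
\[
\delta\delta^\top\preceq P_n\iff qq^\top\preceq I\iff\|q\|\le1\iff\delta^\top P_n^{-1}\delta\le1.
\]
Hence $\tube_n=z_n+M_n^\top\Q=\{z_n+\delta\mid\delta\delta^\top\preceq P_n\}$, which also holds if $P_n=0$. It remains to fix a noise sequence and show that $\delta_n=s_{t+n}-z_n$ satisfies
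\begin{equation}\label{eq:inv}
\delta_n\delta_n^\top\preceq P_n.
\end{equation}

\emph{Induction.} For $n=0$, both sides vanish. Assume \eqref{eq:inv} for some $n<N$, omit the index $n$, and let $w$ be the current noise. The visited state-action pair is $x+h$ with $h=(\delta,K\delta)$. For $\sigma\in[0,1]$, we have $z+\sigma\delta\in\tube$, so $x+\sigma h\in\C$ by \eqref{eq:cert}. Assumption~\ref{as:bias} gives $z_{n+1}=\mu(x)$ and $m(x+\sigma h)=\mu(x+\sigma h)$. Differentiating the latter at $\sigma=0$ from the right yields $F\delta=\nabla\mu(x)h$. Therefore,
\[
\delta_{n+1}=F\delta+L(x)w+r,\qquad
r=\int_0^1\big(\nabla\mu(x+\sigma h)-\nabla\mu(x)\big)h\,d\sigma+\big(L(x+h)-L(x)\big)w.
\]
Applying $\lmax$ to $\delta\delta^\top\preceq P$ and to $(K\delta)(K\delta)^\top\preceq KPK^\top$ gives $\|h\|^2\le p^2+k^2\le(p+k)^2$. By Assumption~\ref{as:reg},
\[
\|r\|\le\tfrac12\ell_{\nabla\mu}\|h\|^2+\ell_L\sqrt\epsilon\,\|h\|\le e^{\max}.
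\]
Further, $\Sigma(x)\preceq\bar\Sigma(x)$: both are diagonal, and by Assumption~\ref{as:cons}, $\bar\Sigma_{ii}(x)$ is a harmonic mean of numbers that are at least $\Sigma_{ii}(x)$. Together with \eqref{eq:inv} and $ww^\top\preceq\epsilon I$, this gives
\[
(F\delta)(F\delta)^\top\preceq FPF^\top,\qquad
(L(x)w)(L(x)w)^\top\preceq\epsilon\bar\Sigma(x),\qquad
rr^\top\preceq(e^{\max})^2I.
\]
By \eqref{eq:rec}, two applications of Lemma~\ref{lem:sum} yield $\delta_{n+1}\delta_{n+1}^\top\preceq P_{n+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Condition \eqref{eq:cert} was used only to ensure that the segment from $x$ to $x+h$ lies in $\Ss\times\As$, that $x\in\C$, and that $F\delta=\nabla\mu(x)h$. Convexity gives the first property, and (i) gives the other two. Under (ii), continuity of $g$ places $x+\sigma h$ in $\C$ for all small $\sigma\ge0$, which suffices to differentiate at $\sigma=0$. Under (iii), we have $\hat\Sigma=0$ and thus $g=1$ on $\C$. So $g$ takes the value $1$ but never the value $\xi$. By the intermediate value theorem, $g>\xi$ on all of $\Ss\times\As$, and (ii) applies.
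\end{proof}

\end{document}
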